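# Deciding Hypersafety from Commutation, Idempotence and Frame Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modular hypersafety proof derives a hyper-triple about client programs from hyper-triples about the library they call. We determine when such entailments are decidable for libraries of deterministic, terminating, parameterless commands, specified by commutation, idempotence and frame assumptions. Clients are arbitrary nondeterministic while programs. Assertions are built from guards and equalities, and equalities occur only positively in the postcondition.

The answer is a dichotomy governed by one pattern of at most four commands and two guards. If the specification avoids the pattern, entailment is decidable at every arity, in polynomial time once the specification and the arity are fixed. If it contains the pattern, entailment is undecidable at arity two.

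We also treat arbitrary equations between command sequences, without frame assumptions. If the monoid they present embeds in a group and no nonempty sequence equals `skip`, entailment at all arities is decidable exactly when the word problem is.

## 1 Introduction

Determinism, idempotence and the correctness of an optimization are statements about several runs at once. They are *hypersafety* properties [CS08], and relational program logics [Ben04, SD16] express them as *hyper-triples*
$$\{P\}\ [1:t_1,\dots,k:t_k]\ \{Q\}.$$
This judgment says that if the $k$ programs start in stores related by $P$ and all terminate, their final stores are related by $Q$.

D'Osualdo, Farzan and Dreyer [DFD22] observed that hyper-triples are also needed as *assumptions*. A client may know only that a library command is deterministic, that it is idempotent, or that it commutes with another. Their Logic for Hyper-triple Composition (LHC) combines such assumptions into proofs of new hyper-triples. The user supplies the alignment, the auxiliary programs and the invariants, and automation is left as future work.

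**Example 1.1.** A library offers three deterministic, terminating commands `next`, `emit` and `warm`, and a guard `more`. The commands commute, `warm` is idempotent, and only `next` can change `more`. Consider the clients

```
t1 = warm; while more do (warm; emit; next)

t2 = (if more then
        (next; (while more do ((if * then warm); next; emit)); emit));
     warm
```

Writing $\mathsf{st}(i)$ for the store of component $i$, every implementation of the library satisfies
$$\{\mathsf{st}(1)=\mathsf{st}(2)\}\ [1:t_1,\ 2:t_2]\ \{\mathsf{st}(1)=\mathsf{st}(2)\}.$$

Can an algorithm decide whether a hyper-triple follows from assumptions like these? Tools that search for alignments [FV19, SGSV19] may fail on valid goals. Kleene algebra with commutativity assumptions is undecidable [Koz96]. The classical positive results [GL69, HK91, Zak98] concern equivalence of two deterministic programs, which must also terminate on the same inputs. A hyper-triple relates any number of nondeterministic programs and says nothing when one of them diverges.

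We answer the question for every specification made of these kinds of assumption. Say that a guard *sees* a command unless the command is assumed to leave it unchanged. A *pump* is a single command not assumed idempotent, or a pair of distinct commands not assumed to commute. A specification is *crossed* if it has two pumps that commute with each other, a guard that sees the first but not the second, and a guard that sees the second but not the first.

**Theorem 1.2 (Dichotomy).** *Let $\mathcal L$ specify deterministic, terminating commands by commutation, idempotence and frame assumptions. Consider goals as in Definition 3.3, whose postconditions use equalities positively.*

1. *If $\mathcal L$ is not crossed, validity of goals is decidable, by one algorithm for all such $\mathcal L$ and all arities. For fixed $\mathcal L$ and fixed arity it runs in polynomial time.*
2. *If $\mathcal L$ is crossed, validity is undecidable, even for two deterministic programs with pre- and postcondition $\mathsf{st}(1)=\mathsf{st}(2)$.*

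Commutation and idempotence alone therefore never cause undecidability. Two guards with suitable frame assumptions are always involved. Example 1.1 becomes crossed if we add a guard that sees only `emit`. It stays uncrossed if the new guard sees both `emit` and `next`.

The method also applies to other laws.

**Theorem 1.3 (Arbitrary laws).** *Let deterministic, terminating commands be specified by any set of equations between command sequences, with no frame assumptions. Suppose the monoid $M$ so presented embeds in a group, and no nonempty sequence equals $1$ in $M$. Then validity of goals of all arities is decidable if and only if the word problem of $M$ is decidable.*

The paper is organized as follows.

- Section 2 explains the ideas on examples.
- Sections 3 and 4 define the problem and prove Theorem 1.2.
- Section 5 discusses Theorem 1.3, indirect-style goals, and the role of termination.
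- Sections 6 and 7 cover related work and open questions.

The appendices prove two lemmas and the bound behind Theorem 1.3.

## 2 Overview of the Procedure

### 2.1 Counterexamples as Compatible Paths

A run of a client executes commands and records guard values. Since the library is unknown, different runs constrain each other in only one way. If the assumptions imply that a guard has the same value at a point of one run and a point of another, the two records must agree. We say that the runs *meet* there.

In Example 1.1 the runs meet for `more` whenever they have executed `next` equally often. A counterexample is a tuple of paths through the programs that agree at all meetings and violate the postcondition.

### 2.2 Alignment with Bounded Lag

A step-by-step search must remember the values that one run has recorded and another may still meet. Suppose $a$ and $b$ commute, $p$ sees only $a$, and $q$ sees only $b$. After run 1 executes $a^m$ and run 2 executes $b^m$, each can still meet $m$ records of the other. Whichever run continues, the backlog grows.

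If $q$ also sees $a$, run 1 can no longer meet the $q$-records of run 2, so run 2 can advance at no cost. Lemma 4.2 shows that in an uncrossed library some run can always advance while the backlog stays bounded.

### 2.3 Finding the Relational Invariant

A bounded backlog does not make the search finite. Consider an example from [DFD22], which compares $t$ with
$$t;\ \mathtt{while}\ \mathit{pos}\ \mathtt{do}\ (t;\mathit{dec}).$$
Here $t$ is idempotent and commutes with $\mathit{dec}$, and the goal is to agree on an observation $x$ that $\mathit{dec}$ does not modify. The runs drift apart by arbitrarily many calls of $\mathit{dec}$, but this drift is irrelevant to the goal.

We encode histories as matrices, so that each possible meeting is a linear equation. At every point of the search we first forget all equations and solve the easier problem that results. If its solution is spurious, we restore one equation that refutes it and try again. We continue the search from that point only if all the equations had to be restored.

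The number of rounds is bounded by a constant, and each restored equation is read off a short solution. Hence the search continues from only polynomially many points.

## 3 Preliminaries

### 3.1 Libraries and Goals

**Definition 3.1 (Specification).** A *specification* $\mathcal L$ consists of:

- a finite set $A$ of *commands*, a symmetric irreflexive relation $I$ on $A$, and a subset $E\subseteq A$;
- a finite set $O$ of *observers*, with a subset $G$ of *guards*;
- for each $o\in O$, the set $A_o\subseteq A$ of commands that $o$ *sees*.

An *implementation* is a set of stores, with a total function $s\mapsto s\cdot a$ on stores for each command and a function $s\mapsto o(s)$ for each observer. Guards are Boolean-valued. It must satisfy
$$
\begin{aligned}
s\cdot a\cdot b&=s\cdot b\cdot a &&\text{for }(a,b)\in I, &&\text{(Swap)}\\
s\cdot a\cdot a&=s\cdot a &&\text{for }a\in E, &&\text{(Idem)}\\
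o(s\cdot a)&=o(s) &&\text{for }a\notin A_o. &&\text{(Frame)}
\end{aligned}
$$
There is a distinguished observer $\mathsf{st}\notin G$ with $A_{\mathsf{st}}=A$, always interpreted as the identity.

In LHC, the three laws and determinism are hyper-triples, and totality is the *projectability* assumption. We say that $a$ *depends on* $b$ if $(a,b)\notin I$. Distinct dependent commands are *neighbours*.

**Definition 3.2 (Crossing).** A *pump* is a set $\{a\}$ with $a\notin E$, or a set of two neighbours. Two pumps $\mu,\nu$ *commute* if $\mu\times\nu\subseteq I$. Let
$$\sigma(\mu)=\{p\in G: A_p\cap\mu\ne\emptyset\}.$$
The specification is *crossed* if there are commuting pumps $\mu,\nu$ such that neither of $\sigma(\mu),\sigma(\nu)$ contains the other.

**Definition 3.3 (Goal).** Programs are given by
$$t::=\mathtt{skip}\mid a\mid t;t\mid \mathtt{if}\ g\ \mathtt{then}\ t\ \mathtt{else}\ t\mid \mathtt{while}\ g\ \mathtt{do}\ t,$$
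where $g$ is a Boolean combination of guards, or the nondeterministic choice $*$. A *goal* of arity $k$ is a hyper-triple $\{P\}[1:t_1,\dots,k:t_k]\{Q\}$ in which:

- $P$ is a Boolean combination of atoms $p(i)$ and $\mathsf{st}(i)=\mathsf{st}(j)$, with $p\in G$;
- $Q$ is built with $\wedge$ and $\vee$ from $p(i)$, $\neg p(i)$ and $o(i)=o(j)$, with $p\in G$ and $o\in O\setminus G$.

A goal is *valid* if it holds in every implementation.

### 3.2 Traces and Views

A *trace* is a word over $A$, up to swapping adjacent letters related by $I$ [DR95]. Its letter occurrences are *events*. They are partially ordered by the transitive closure of "occurs earlier and is dependent". Prefixes correspond to downward closed sets of events. We use the following standard fact.

**Levi's lemma** [DR95]. *If $sw=Vh$ as traces, there are traces $z,x,y,h'$ with*
$$s=zx,\qquad w=yh',\qquad V=zy,\qquad h=xh',$$
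*such that every letter of $x$ is $I$-related to every letter of $y$.*

The *$o$-view* of a trace keeps the events at or below some event with a letter in $A_o$. Equivalently, $\mathsf{view}_o(\varepsilon)=\varepsilon$ and
$$
\mathsf{view}_o(as)=
\begin{cases}
a\,\mathsf{view}_o(s)&\text{if }a\in A_o\text{ or }a\text{ depends on a letter of }\mathsf{view}_o(s),\\
\mathsf{view}_o(s)&\text{otherwise.}
\end{cases}
$$
Three properties follow directly.

- **(V1)** $s=\mathsf{view}_o(s)\,h$, where $h$ has no letter in $A_o$.
- **(V2)** $\mathsf{view}_o(su)=\mathsf{view}_o(s\,\mathsf{view}_o(u))$. In particular, appending letters outside $A_o$ does not change the view.
- **(V3)** Every suffix of an $o$-view is an $o$-view.

A letter $a$ is *last* in $s$ if $s=s'a$ for some trace $s'$. A trace is *reduced* if, for every $a\in E$, any two occurrences of $a$ are separated by a neighbour of $a$. Put $s\odot a=s$ if $a\in E$ and $a$ is last in $s$, and $s\odot a=sa$ otherwise.

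The operation $\odot$ preserves reducedness and satisfies (Idem). It also satisfies (Swap): for $(a,b)\in I$, the letter $b$ is last in $s\odot a$ exactly when it is last in $s$.

### 3.3 From Goals to Paths

We turn each $t_i$ into a finite automaton. A state consists of a control location, a *colour* $\kappa\in\{0,1\}^G$, and a set $L\subseteq A$ of last letters. Initial states have the entry location and $L=\emptyset$. Final states have the exit location and no outgoing transitions.

- A `skip`, a branch permitted by $\kappa$, or a command in $E\cap L$ gives an $\varepsilon$-transition that changes only the location.
- Any other command $a$ gives transitions labelled $a$. They replace $L$ by $\{a\}\cup\{b\in L:(a,b)\in I\}$, and may change $\kappa_p$ arbitrarily for the guards $p$ that see $a$.

Let $n$ bound the number of states of each automaton. For fixed $\mathcal L$, it is linear in the size of the goal. Every path from an initial state has a reduced trace.

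For a prefix $u$ of a path, we also write $u$ for its trace, and $\kappa_p(u)$ for the $p$-colour of the state it reaches. By construction and (V2):

- **(V4)** Two prefixes of one path with equally many letters in $A_p$ have the same $p$-view and the same $p$-colour.

**Lemma 3.4.** *A goal is invalid if and only if there are an equivalence $\equiv$ on $\{1,\dots,k\}$, a set $\Delta$ of equality atoms, and paths $\pi_1,\dots,\pi_k$ from initial to final states, such that:*

- **(a)** *$P$ is true when store equality is read as $\equiv$ and guards are read from the initial colours.*
- **(b)** *$Q$ is false when exactly the equalities in $\Delta$ are false and guards are read from the final colours.*
- **(c)** *If $i\ne j$, $i\equiv j$, and prefixes $u$ of $\pi_i$ and $u'$ of $\pi_j$ have the same $p$-view, then $\kappa_p(u)=\kappa_p(u')$.*
- **(d)** *For each atom $o(i)=o(j)$ in $\Delta$, either $i\not\equiv j$ or $\mathsf{view}_o(\pi_i)\ne\mathsf{view}_o(\pi_j)$.*

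*Proof.* Take a counterexample with initial stores $s_i$. Let $\equiv$ be equality of initial stores, let $\Delta$ be the set of equalities that are false at the end, and colour the paths with the actual guard values.

By (Swap) and (Idem), run $i$ is in store $s_i\cdot u$ after a prefix $u$. By (V1) and (Frame), $o(s_i\cdot u)=o(s_i\cdot\mathsf{view}_o(u))$. Conditions (a)–(d) follow.

Conversely, define the *free implementation*. Its stores are pairs $(c,s)$ of a $\equiv$-class and a reduced trace, and commands act by $\odot$. A non-guard observer $o$ returns $(c,\mathsf{view}_o(s))$. A guard $p$ returns the colour that the paths of class $c$ give to $\mathsf{view}_p(s)$, or $0$ if they never visit that view. This is well defined by (c) and (V4), and (Frame) holds by (V2).

The paths are runs of this implementation from the stores $(c,\varepsilon)$. They satisfy $P$ and falsify every atom of $\Delta$. Since equalities occur positively in $Q$, they falsify $Q$. ∎

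## 4 The Decision Procedure

We enumerate all choices of $\equiv$, $\Delta$, and initial and final colours that satisfy (a) and (b). For fixed $\mathcal L$ and $k$ there are constantly many. Fix one choice, and delete the final states of other colours. It remains to find paths satisfying (c) and (d).

Until Section 4.5, $\mathcal L$ is uncrossed.

### 4.1 Views as Vectors

The first lemma makes meetings linear. It is proved in Appendix A.

**Lemma 4.1.** *One can compute a dimension $D$, a homomorphism $\rho$ from traces to integer $D\times D$ matrices that are invertible over $\mathbb Q$, and nonzero integer vectors $v_o$, such that*
$$\rho(s)v_o=\rho(s')v_o\iff\mathsf{view}_o(s)=\mathsf{view}_o(s').$$
*For fixed $\mathcal L$, given a rational vector $z$, one can find in polynomial time the $o$-view $w$ with $\rho(w)v_o=z$, or report that none exists. The length of $w$ is at most linear in the bit size of $z$.*

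### 4.2 Bounded Lag

Put $N=(k+1)|A|+1$. The second lemma is the only place where we use that $\mathcal L$ is uncrossed. It is proved in Appendix B.

**Lemma 4.2.** *Let $s_1,\dots,s_k$ be reduced traces. Write $i\rhd j$ if*
$$\mathsf{view}_p(s_i)=\mathsf{view}_p(s_jw)$$
*for some guard $p$ and some trace $w$ with at least $N$ letters in $A_p$. Then $\rhd$ has no cycle.*

### 4.3 Tasks

Let $\mathcal X$ be the vector space of $k$-tuples $X=(X_1,\dots,X_k)$ of rational $D\times D$ matrices. A subspace $\Lambda$ *forces* $(i,u)\sim_o(j,u')$ if every $X\in\Lambda$ satisfies the linear equation
$$X_i\,\rho(u)v_o=X_j\,\rho(u')v_o.$$
Think of $X_i$ as the history of run $i$, and of $\Lambda$ as what is known about the histories.

**Definition 4.3 (Task).** A *task* is a triple $C=(\vec q,\Lambda,\Omega)$. Here $\vec q$ gives one state of each automaton, $\Lambda\subseteq\mathcal X$ is a subspace, and $\Omega$ is a finite set of *obligations* $(j,p,w,b)$, where $w$ is a $p$-view and $b\in\{0,1\}$.

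A *solution* is a tuple of paths $\pi_i$ from $q_i$ to final states such that:

- **(S1)** If $i\ne j$ and $\Lambda$ forces $(i,u)\sim_p(j,u')$ for a guard $p$ and prefixes $u$ of $\pi_i$ and $u'$ of $\pi_j$, then $\kappa_p(u)=\kappa_p(u')$.
- **(S2)** For no atom $o(i)=o(j)$ in $\Delta$ does $\Lambda$ force $(i,\pi_i)\sim_o(j,\pi_j)$.
- **(S3)** If $(j,p,w,b)\in\Omega$ and a prefix $u$ of $\pi_j$ has $p$-view $w$, then $\kappa_p(u)=b$.

The task is *locally consistent* if (S1) and (S3) hold for the prefixes with no transitions. Its *codimension* is that of $\Lambda$.

The *initial task* has the chosen initial states, no obligations, and
$$\Lambda=\{X: X_i=X_j\text{ whenever }i\equiv j\}.$$
By Lemma 4.1, this subspace forces $(i,u)\sim_o(j,u')$ exactly when $i\equiv j$ and $u,u'$ have the same $o$-view. The solutions of the initial task are therefore the paths satisfying (c) and (d).

A *relaxation* of a task enlarges $\Lambda$ and shrinks $\Omega$. Every solution of a task solves all its relaxations.

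**Definition 4.4 (Realizable).** A task is *realizable* if there are paths from initial states to $\vec q$, with traces $s_1,\dots,s_k$, such that:

- $(\rho(s_1),\dots,\rho(s_k))\in\Lambda$;
- for each $(j,p,w,b)\in\Omega$, the view $w$ has fewer than $N$ letters in $A_p$, and some prefix $u$ of one of these paths has $\mathsf{view}_p(u)=\mathsf{view}_p(s_jw)$ and $\kappa_p(u)=b$.

The initial task is realizable, and so is every relaxation of a realizable task.

**Lemma 4.5.** *A realizable task has at most $k^2|G|N$ obligations.*

*Proof.* Fix $j$, $p$, the path containing $u$, and the number of letters of $w$ in $A_p$. These determine the number of letters of $u$ in $A_p$. By (V4), they determine $b$ and $\mathsf{view}_p(u)$. Finally, $\rho(w)v_p=\rho(s_j)^{-1}\rho(u)v_p$ determines $w$. ∎

We now define one step of the search. Let $C$ be realizable. Call $i$ *active* if $q_i$ is not final, and suppose some index is active.

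For $i\ne j$ and $p\in G$, let $w_{ijp}$ be the $p$-view $w$ for which $\Lambda$ forces $(i,\varepsilon)\sim_p(j,w)$, if there is one. It is unique because $\Lambda$ contains a tuple of invertible matrices. To compute it, solve $X_iv_p=X_jz$ for $z$, with $X$ ranging over a basis of $\Lambda$, and decode $z$ by Lemma 4.1.

If $w_{ijp}$ has at least $N$ letters in $A_p$, then $i\rhd j$ for the traces realizing $C$. By Lemma 4.2, there is an active $i$ such that every defined $w_{ijp}$ with $j$ active has fewer than $N$ letters in $A_p$. Choose the least such $i$.

Each transition $q_i\xrightarrow{a}q'$, with $a\in A\cup\{\varepsilon\}$, gives a *successor* of $C$ as follows.

1. Replace $q_i$ by $q'$. Replace $\Lambda$ by its image under $X_i\mapsto X_i\rho(a)$.
2. Replace each obligation $(i,p,w,b)$ by $(i,p,w',b)$, where $w'$ is the $p$-view with $\mathsf{view}_p(aw')=w$. Delete the obligation if there is no such $w'$.
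3. For every active $j\ne i$ and every defined $w_{ijp}$, add the obligation $(j,p,w_{ijp},b)$, where $b$ is the $p$-colour of $q_i$.

In item 2, $w'$ is unique because $\rho(a)$ is invertible. It is either $w$ or $w$ with an initial $a$ removed.

**Lemma 4.6.** *Every successor $C'$ of a realizable task $C$ is realizable and has the same codimension. Suppose $C$ is locally consistent. Then a tuple of paths starting with the transition that gives $C'$ solves $C$ if and only if the rest of the tuple solves $C'$.*

*Proof.* Item 1 applies an invertible linear map, so it preserves codimension. Extend the realizing path of $i$ by the transition. Old obligations keep their witnesses, by (V2). New obligations are witnessed by the old path of $i$, and have fewer than $N$ letters in $A_p$ by the choice of $i$.

Items 1 and 2 translate exactly those conditions of $C$ that do not involve the empty prefix of $\pi_i$. For that prefix, local consistency gives (S3), and also (S1) against inactive indices.

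What remains is (S1) between that prefix and a prefix $u$ of $\pi_j$, for an active $j$. Now $\Lambda$ forces $(i,\varepsilon)\sim_p(j,u)$ exactly when $\mathsf{view}_p(u)=w_{ijp}$. These conditions are the obligations added in item 3. ∎

### 4.4 The Algorithm

The algorithm consists of two mutually recursive procedures on realizable tasks. We store subspaces and traces in canonical forms and resolve all choices in a fixed order. The output of each procedure is therefore a function of its input.

**Probe**$(\vec q,\Lambda,\Omega)$. Set $\Lambda':=\mathcal X$ and $\Omega':=\emptyset$. While $\Lambda'\ne\Lambda$:

1. Call Solve$(\vec q,\Lambda',\Omega')$. If it reports *unsolvable*, report *unsolvable*.
2. If the returned paths solve $(\vec q,\Lambda,\Omega)$, return them.
3. Otherwise choose a condition that they violate. For (S1) or (S2), add the forced equation to those defining $\Lambda'$. For (S3), add the obligation to $\Omega'$.

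If the loop ends, report *critical*.

**Solve**$(C)$. Search breadth-first from $C$, visiting no task twice. At a task $C'$:

1. If $C'$ is not locally consistent, discard it.
2. If no index is active, test whether the empty paths solve $C'$. Discard it if they do not.
3. Otherwise call Probe$(C')$. Discard $C'$ if it is unsolvable, and enqueue its successors if it is critical.

As soon as a solution of some $C'$ is found, return it, preceded by the transitions that led from $C$ to $C'$. If the search is exhausted, report *unsolvable*.

**Lemma 4.7.** *On a realizable task $C$, Solve halts, and it returns a solution exactly when one exists. For fixed $\mathcal L$ and $k$, it takes time polynomial in $n$ and the size of $C$.*

*Proof.* We use induction on the codimension $c$ of $C$, which is at most $kD^2$. All tasks visited by the search have codimension $c$.

*Probe is correct.* It calls Solve only on relaxations of codimension less than $c$, so the induction hypothesis applies. For $c=0$ it makes no calls. An unsolvable relaxation shows that the task is unsolvable.

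In step 3, the paths solve the current relaxation. So the chosen equation is not yet forced by $\Lambda'$, or the chosen obligation is not yet in $\Omega'$. The result is again a relaxation. By Lemma 4.5, step 3 is executed at most $R=kD^2+k^2|G|N$ times.

*There are few critical subspaces.* Consider the relaxations $C_0,C_1,\dots$ built by Probe, over all realizable inputs of codimension $c$. There are at most $n^k$ possibilities for $C_0$.

Given $C_r$, the paths Solve$(C_r)$ are determined. Then $C_{r+1}$ is determined either by two of their prefixes and an observer, or by one prefix, a guard and a bit. This list of candidates does not depend on the input of Probe.

The paths have polynomial length by the induction hypothesis, and the entries of $\rho(u)$ have $O(|u|)$ bits. By induction on $r\le R$, the number of possible $C_r$ and their sizes are polynomial in $n$.

The subspace of a critical task is the subspace of its last relaxation. All these subspaces therefore belong to one set $\mathcal S$ with polynomially many members, each of polynomial size.

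*The search is small.* Only critical tasks are expanded. Hence the view in any obligation met during the search is a suffix of a view in an obligation of $C$, or of a view $w_{ijp}$ determined by a member of $\mathcal S$. The latter views have polynomial length, by Cramer's rule and Lemma 4.1.

A suffix of a trace is determined by its letter counts, so a trace of length $\ell$ has at most $(\ell+1)^{|A|}$ suffixes. Thus polynomially many obligations can occur. By Lemma 4.5, each task has constantly many of them.

It follows that the search expands polynomially many tasks. It visits only $C$ and the successors of these tasks, and spends polynomial time on each. For arbitrary $\mathcal L$ and $k$, the same count shows that it halts.

*Solve is correct.* Returned paths solve $C$ by Lemma 4.6. Suppose that $C$ is solvable but the search is exhausted. Among the solvable tasks visited, take one whose shortest solution has the fewest transitions. It was not discarded and did not yield a solution, so it was critical. By Lemma 4.6, one of its successors has a shorter solution. That successor was also visited, a contradiction. ∎

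Applying Solve to each initial task proves Theorem 1.2(1), by Lemma 3.4.

### 4.5 Crossed Specifications

*Proof of Theorem 1.2(2).* We adapt the two-tape argument of Rabin and Scott [RS59]. Take commuting pumps $\mu,\nu$ and guards
$$p\in\sigma(\mu)\setminus\sigma(\nu),\qquad q\in\sigma(\nu)\setminus\sigma(\mu).$$
Let $\alpha$ and $\beta$ be words listing the commands of $\mu$ and $\nu$. In every implementation,
$$p(s\cdot\alpha^m\beta^{m'})=p(s\cdot\alpha^m),\qquad q(s\cdot\alpha^m\beta^{m'})=q(s\cdot\beta^{m'}).$$
The initial store thus determines two bit tapes. The first is read by $p$ and advanced by $\alpha$, and the second is read by $q$ and advanced by $\beta$.

All tape contents can occur. The traces $\alpha^m\beta^{m'}$ are reduced, their $p$-views differ for different $m$, and their $q$-views differ for different $m'$. We may therefore colour these views arbitrarily in the free implementation.

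Let $f,g:\Sigma^*\to\{0,1\}^*$ be an instance of Post's correspondence problem. By repeating pairs, assume $\Sigma=\{0,1\}^r$. Encode a word on a tape by writing $1$ before each letter and $0$ at the end. Let `assume e` abbreviate `while ¬e do skip`, and let $t_f$ be

```
assume p;
while p do
  α;
  read the next r bits c by nested conditionals, running α after each;
  for each bit d of f(c):  assume q; β; assume (q = d); β
assume ¬q
```

The inner `for` is unrolled in each branch. This program terminates exactly when the first tape starts with the code of a nonempty word $w$ and the second starts with the code of $f(w)$. Define $t_g$ likewise, and consider
$$\{\mathsf{st}(1)=\mathsf{st}(2)\}\ [1:t_f,\ 2:(t_g;\alpha)]\ \{\mathsf{st}(1)=\mathsf{st}(2)\}.$$
If the instance has no solution, the components never both terminate, so the goal is valid. If it has a solution, write that solution on the tapes of the free implementation. The runs end in distinct traces $\alpha^m\beta^{m'}$ and $\alpha^{m+1}\beta^{m'}$, so the goal is invalid. ∎

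## 5 Discussion

### 5.1 Arbitrary Laws

The counting argument needs invertible steps and a bound on the number of independent equations. Without frame assumptions, any group provides both. Appendix C proves the following.

**Proposition 5.1.** *Assume the hypotheses of Theorem 1.3. Let $n$ be $2^{|G|}$ times the largest number of control locations in a component. Every invalid goal of arity $k$ has a counterexample that executes at most*
$$(2n)^{k\cdot3^{k-1}}$$
*commands in total.*

The bound does not depend on the laws. It applies, for example, to all Artin monoids, which embed in their groups [Par02]. These allow laws such as $a;b;a=b;a;b$ alongside commutation.

*Proof of Theorem 1.3.* If the word problem is decidable, enumerate the path tuples within the bound. Test the conditions of Lemma 3.4, in the form given in Appendix C. Conversely, words $u,v$ are equal in $M$ exactly when $\{\mathsf{st}(1)=\mathsf{st}(2)\}[1:u,2:v]\{\mathsf{st}(1)=\mathsf{st}(2)\}$ is valid. ∎

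### 5.2 Indirect-Style Goals

An *indirect-style* hyper-triple [DFD22] uses the final store of one component as the initial store of another. Suppose each component $j$ has at most one such source $i<j$, and $P$ mentions only components without a source. These goals remain decidable for uncrossed specifications.

First replace each occurrence of $*$ by a fresh guard that sees every command. This preserves validity in both directions. Runs of the new programs are runs of the old ones. Conversely, a counterexample run can be shortened until it never revisits a location with the same store, and its choices then define the fresh guards. These guards cannot create a crossing.

All components are now deterministic. In increasing order of $j$, replace a component $t_j$ with source $i$ by $t_i;t_j$, started in the initial store of component $i$. The result is a goal of Definition 3.3.

### 5.3 Termination Assumptions

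In LHC, removing an auxiliary component from a hyper-triple requires projectability. The undecidable half of Theorem 1.2 also relies on this assumption.

**Proposition 5.2.** *Let $E=\emptyset$. Interpret commands as partial functions, and require (Swap) and (Frame) only where both sides are defined. For every fixed specification, crossed or not, and every fixed arity, validity is decidable in polynomial time.*

*Proof.* In a counterexample, replace a store $s$ reached after $m$ commands by $(s,m)$. Keep only the command steps that the runs use. For each non-guard observer other than $\mathsf{st}$, merge all values that it does not take at a final store.

The result is an implementation. The precondition still holds, and no false equality between final stores or their observations has become true. So it is still a counterexample.

Its stores form layers indexed by $m$. Each layer has at most $k$ stores, with boundedly many observer values. Every assumption involves at most three consecutive layers. A finite automaton with $O(n^k)$ states can therefore guess the layers, follow the runs, and record the final observations and store equalities. We test this automaton for emptiness. ∎

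### 5.4 Scope

Our commands take no arguments, so the examples of [DFD22] involving a binary operation are not covered. Some restriction is needed there, because uninterpreted programs with variables are undecidable in general [LPP70]. We also have no assumption limiting what a command *reads*, beyond the commutations that such a limit implies.

For a crossed specification, dropping frame assumptions until it is uncrossed gives a sound but possibly incomplete test. The degree of our polynomial grows rapidly with $\mathcal L$ and $k$, and we have not implemented the algorithm.

## 6 Related work

**Relational logics and their automation.** LHC [DFD22] is the source of our problem and of the assumptions we classify. Nagasamudram, Banerjee and Naumann [NBN23] prove alignment completeness for relational Hoare logics and propose completeness for entailments as a further criterion. Those results concern derivability, while ours concern deciding semantic entailment. Farzan and Vandikas [FV19] and Shemer et al. [SGSV19] search for an alignment together with an invariant. They handle interpreted data, for which no complete procedure exists.

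**Program schemes.** The closest results concern equivalence of two deterministic programs modulo laws. Letichevsky [GL69] studied this problem under cancellation hypotheses close to those of Theorem 1.3. Zakharov [Zak98] obtained polynomial algorithms for several semantics, including commuting statements. His observation that few differences between two runs need to be explored anticipates our count of critical tasks.

Harju and Karhumäki [HK91] proved equivalence decidable for deterministic multitape automata, whose tapes form a crossed specification. Thus equivalence and hyper-triples have different decidability boundaries. To our knowledge, neither the dichotomy nor decidability at every arity was known.

**Reasoning modulo axioms.** Aalbersberg and Hoogeboom [AH89] classify the commutation relations for which problems on rational trace languages are decidable. In Theorem 1.2 every commutation relation is allowed, and the boundary is set by the guards. Mathur, Madhusudan and Viswanathan [MMV20] decide safety of uninterpreted programs modulo certain axioms. They allow functions with arguments but restrict the clients to coherent programs.

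**Techniques.** Advancing a run that the others cannot catch up with comes from the pebble game of Fortune, Hopcroft and Wyllie for finite acyclic graphs [FHW80]. Induction over relaxed problems follows Rackoff [Rac78]. Probe is a form of counterexample-guided refinement [CGJLV00], over subspaces as in Karr's analysis [Kar76]. Lemma 4.1 is an elementary analogue of Tits' description of parabolic subgroups of Coxeter groups as stabilizers [Hum90].

## 7 Conclusion and Future work

For deterministic, terminating commands under commutation, idempotence and frame assumptions, one finite pattern separates undecidable entailment from entailment that is polynomial at each fixed arity. On the decidable side, the algorithm needs no alignment, invariant or auxiliary program from the user.

Three extensions remain open: assumptions about what commands read, libraries in which only some of the commuting commands terminate, and postconditions with arbitrary negated equalities. We also do not know the exact complexity when the arity is part of the input. Finally, it would be useful to turn an exhausted search into an LHC derivation that can be checked independently.

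## References

- [AH89] IJ. J. Aalbersberg, H. J. Hoogeboom. Characterizations of the decidability of some problems for regular trace languages. *Math. Systems Theory* 22, 1989.
- [Ben04] N. Benton. Simple relational correctness proofs for static analyses and program transformations. *POPL*, 2004.
- [CGJLV00] E. Clarke, O. Grumberg, S. Jha, Y. Lu, H. Veith. Counterexample-guided abstraction refinement. *CAV*, 2000.
- [CS08] M. Clarkson, F. Schneider. Hyperproperties. *CSF*, 2008.
- [DFD22] E. D'Osualdo, A. Farzan, D. Dreyer. Proving hypersafety compositionally. *PACMPL* 6 (OOPSLA2), 2022.
- [DR95] V. Diekert, G. Rozenberg (eds.). *The Book of Traces*. World Scientific, 1995.
- [FHW80] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.
- [FV19] A. Farzan, A. Vandikas. Automated hypersafety verification. *CAV*, 2019.
- [GL69] V. M. Glushkov, A. A. Letichevsky. Theory of algorithms and discrete processors. *Advances in Information Systems Science* 1, 1969.
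- [HK91] T. Harju, J. Karhumäki. The equivalence problem of multitape finite automata. *Theoret. Comput. Sci.* 78, 1991.
- [Hum90] J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.
- [Kar76] M. Karr. Affine relationships among variables of a program. *Acta Informatica* 6, 1976.
- [Koz96] D. Kozen. Kleene algebra with tests and commutativity conditions. *TACAS*, 1996.
- [LPP70] D. Luckham, D. Park, M. Paterson. On formalised computer programs. *J. Comput. System Sci.* 4, 1970.
- [MMV20] U. Mathur, P. Madhusudan, M. Viswanathan. What's decidable about program verification modulo axioms? *TACAS*, 2020.
- [NBN23] R. Nagasamudram, A. Banerjee, D. Naumann. Alignment complete relational Hoare logics for some and all. arXiv:2307.10045.
- [Par02] L. Paris. Artin monoids inject in their groups. *Comment. Math. Helv.* 77, 2002.
- [Rac78] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoret. Comput. Sci.* 6, 1978.
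- [RS59] M. Rabin, D. Scott. Finite automata and their decision problems. *IBM J. Res. Dev.* 3, 1959.
- [SD16] M. Sousa, I. Dillig. Cartesian Hoare logic for verifying k-safety properties. *PLDI*, 2016.
- [SGSV19] R. Shemer, A. Gurfinkel, S. Shoham, Y. Vizel. Property directed self composition. *CAV*, 2019.
- [Zak98] V. Zakharov. An efficient and unified approach to the decidability of equivalence of propositional programs. *ICALP*, 1998.

## A Views as Vectors

*Proof of Lemma 4.1.* Add a letter $\sharp$ that is a neighbour of every command and occurs in no trace. Vectors have a coordinate $z_a$ for each $a\in A\cup\{\sharp\}$, and a coordinate $z_{ab}$ for each ordered pair of neighbours.

For $a\in A$, let $\rho(a)$ perform the following updates simultaneously, with $b$ ranging over the neighbours of $a$:
$$z_a\leftarrow2z_a,\qquad z_b\leftarrow z_b+z_a,\qquad z_{ab}\leftarrow z_{ab}+z_{ba}+z_a.$$
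This map is invertible: halve $z_a$, then subtract.

The amounts added by $\rho(a)$ depend only on $z_a$ and the coordinates $z_{ba}$. If $(a,c)\in I$, then $\rho(c)$ changes none of these, and symmetrically. Hence $\rho(a)$ and $\rho(c)$ commute, and $\rho$ extends to traces.

Let $v_o$ have $z_a=1$ for $a\in A_o\cup\{\sharp\}$, and all other coordinates $0$. For a trace $s$, put $V=\mathsf{view}_o(s)$ and $z=\rho(s)v_o$. The entries of $z$ are nonnegative integers. We claim:

1. $z=\rho(V)v_o$.
2. For $a\in A$, we have $z_a>0$ exactly when $a\in A_o$ or $a$ depends on a letter of $V$.
3. For neighbours $a,b$, if neither occurs in $V$ then $z_{ab}=z_{ba}=0$. If $a$ is the first of the two to occur in $V$, then $z_{ab}>z_{ba}$.

These hold for $s=\varepsilon$. Now prepend a letter $a$.

If $z_a=0$, the view is unchanged, by claim 2. Neither $a$ nor any of its neighbours occurs in $V$, so every $z_{ba}$ is $0$. Hence $\rho(a)z=z$.

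If $z_a>0$, the view becomes $aV$. The update makes $z_b>0$ and $z_{ab}>z_{ba}$ for every neighbour $b$, and leaves the other pairs unchanged. The claims follow.

By claim 3, $V$ can be written as $aV_1$ exactly when $z_{ab}>z_{ba}$ for every neighbour $b$ of $a$. The neighbour $\sharp$ ensures that $a$ occurs. In that case $V_1$ is a view by (V3), and $\rho(V_1)v_o=\rho(a)^{-1}z$. If no letter passes this test, $V$ is empty.

Thus $z$ determines $V$, one letter at a time. Together with claim 1, this gives the stated equivalence.

Each occurrence of $a$ in $V$ doubles the positive coordinate $z_a$, and no update decreases a coordinate. So $|V|\le|A|\log_2\|z\|_\infty$. To decode an arbitrary vector, remove at most this many letters and check whether $v_o$ is reached. ∎

## B Bounded Lag

*Proof of Lemma 4.2.* Fix an ordering of $A$. To each event $e$ of a reduced trace, with letter $a$, assign a set $\mu(e)$ as follows.

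- If $a\notin E$, let $\mu(e)=\{a\}$.
- If $a\in E$ and there is an earlier $a$-event, let $\mu(e)=\{a,b\}$. Here $b$ is the least neighbour of $a$ occurring between the previous $a$-event and $e$. It exists because the trace is reduced.
- Otherwise let $\mu(e)=\emptyset$.

The *rank* of $e$ is $|\sigma(\mu(e))|$. It depends only on $e$ and the events below it, so it is the same in every prefix containing $e$. Let $c_r(s)$ be the number of events of $s$ with rank at least $r$.

Suppose $i\rhd j$, witnessed by $p$ and $w$. Put $V=\mathsf{view}_p(s_i)$. By (V1), $s_jw=Vh$, where $h$ has no letter in $A_p$. Levi's lemma gives
$$s_j=zx,\qquad V=zy,$$
with the following properties:

- every letter of $x$ is $I$-related to every letter of $y$;
- $x$ has no letter in $A_p$;
- $y$ has at least $N$ letters in $A_p$.

Moreover, $zy$ is a prefix of $s_i$, so it is reduced.

Call an event of $x$ or $y$ *late* if it is not the first occurrence of its letter in that factor. Each factor has at most $|A|$ events that are not late. For a late event $e$, the set $\mu(e)$ is a pump whose letters occur in the same factor. This is because the previous occurrence of its letter lies in that factor, and hence so does every event between the two.

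At least $N-|A|$ late events of $y$ have their letter in $A_p$. Let $e$ be one of least rank, and let $r$ be that rank.

For any late event $e'$ of $x$, the pumps $\mu(e')$ and $\mu(e)$ commute. The guard $p$ lies in $\sigma(\mu(e))$ but not in $\sigma(\mu(e'))$. Since the specification is uncrossed,
$$\sigma(\mu(e'))\subsetneq\sigma(\mu(e)).$$
So every late event of $x$ has rank less than $r$.

For every $r'\ge r$, we obtain $c_{r'}(s_j)\le c_{r'}(z)+|A|$ and $c_{r'}(s_i)\ge c_{r'}(z)$. We also have $c_r(s_i)\ge c_r(z)+N-|A|$. Therefore
$$c_{r'}(s_i)-c_{r'}(s_j)\ge-|A|\quad\text{for }r'\ge r,\qquad c_r(s_i)-c_r(s_j)\ge N-2|A|.$$

Suppose $\rhd$ has a cycle, and take one with at most $k$ edges. Each edge has its own value of $r$. Let $r^*$ be the largest. Summing the differences of $c_{r^*}$ around the cycle gives
$$0\ \ge\ N-2|A|-(k-1)|A|\ =\ 1,$$
a contradiction. ∎

## C Arbitrary Laws

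*Proof of Proposition 5.1.* Embed $M$ in a nontrivial group $\mathcal G$. Use the automata of Section 3.3 without the component $L$, and with every guard seeing every command.

Lemma 3.4 holds with each view replaced by the element of $M$ that the prefix spells. The proof is the same, with a free implementation whose stores are pairs of a class and an element of $M$. Colours along one path are consistent, because $su=s$ implies $u=1$, and then $u$ is the empty word.

*Tasks.* A task is now a pair $(\vec q,\Lambda)$, where $\Lambda\subseteq\mathcal G^k$ is a nonempty set defined by equations $X_ig=X_j$ with $g\in\mathcal G$. Such a set partitions the indices into blocks and fixes the relative positions within each block. Its *codimension* is $k$ minus the number of blocks.

It forces $(i,u)\sim(j,u')$ if $X_iu=X_ju'$ throughout $\Lambda$. Solutions are defined by (S1) and (S2). The initial task has the equations $X_i=X_j$ for $i\equiv j$.

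Suppose $\Lambda\subseteq\Lambda'$, and an equation is forced by $\Lambda$ but not by $\Lambda'$. Adding it to $\Lambda'$ then merges two blocks, so the codimension rises by one. If $\Lambda\subseteq\Lambda'$ have the same codimension, they are equal.

*Steps.* The relation $g\le gm$, for $m\in M$, is a partial order on $\mathcal G$, because no nonempty word equals $1$. Given a solvable task, fix $X\in\Lambda$. Choose an active $i$ with $X_i$ minimal among the active indices.

If $\Lambda$ forces $(i,\varepsilon)\sim(j,u)$ with $j$ active, then $X_j\le X_i$. By minimality $X_j=X_i$, so $u$ contains no command. The corresponding instance of (S1) follows from local consistency. Hence the correspondence of solutions in Lemma 4.6 holds for steps of $i$, with no obligations.

*Counting.* Put $B=(2n)^k$ and $B_c=B^{3^c}$. We show by induction on $c$ that a solvable task of codimension $c$ has a solution with at most $B_c-k$ transitions. Such a solution has at most $B_c$ prefixes in total.

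For $c=0$ the paths do not interact, so $k(n-1)\le B-k$ transitions suffice.

Let $c>0$, and fix a shortest solution of every solvable task of smaller codimension. Run Probe on solvable tasks of codimension $c$, starting from $\mathcal G^k$ and using these solutions in place of Solve. A critical task is determined by $\vec q$ and by a pair of prefixes at each codimension below $c$. So there are at most
$$n^k\prod_{d<c}B_d^2=n^kB^{3^c-1}$$
critical tasks. Every other solvable task of codimension $c$ has a solution with at most $B_{c-1}-k$ transitions.

Now take a task of codimension $c$ whose shortest solution has $\ell$ transitions, and follow that solution using the steps above. This gives tasks of codimension $c$ whose shortest solutions have lengths $\ell,\ell-1,\dots,0$. They are pairwise distinct, and those with length above $B_{c-1}-k$ are critical. Therefore
$$\ell+k\ \le\ B_{c-1}+n^kB^{3^c-1}\ \le\ 2n^kB^{3^c-1}\ \le\ B_c.$$
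Since $c\le k-1$, the proposition follows. ∎
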